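# Every MCMC Dynamics Is a Fiber-Gradient Hamiltonian Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhuo and Zhu (2019) showed that a *regular* MCMC dynamics is the sum of a fiber-gradient flow and a Hamiltonian flow of the KL divergence. Regularity asks for a block diffusion matrix and a curl matrix obeying the Jacobi identity, and its removal was left open. We remove both conditions, on any manifold, while keeping a true Poisson bracket on distributions. The key is an explicit global chart in which the KL divergence is half a squared norm and all target-preserving transports are linear. We also study how far the original structures reach. They cover every non-degenerate Euclidean dynamics after adding one variable, and this number is optimal in each dimension at least three. For degenerate dynamics we find obstructions that persist under augmentation.

## 1. Introduction

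Many Markov chain Monte Carlo (MCMC) methods simulate a diffusion that leaves a target distribution $p$ invariant. For the Langevin dynamics, the law of the sample descends the KL divergence steepest in the Wasserstein space (Jordan et al., 1998). Liu, Zhuo and Zhu (2019), henceforth LZZ, extended this picture to non-reversible dynamics with diffusion matrix $D$ and curl matrix $Q$. Their main theorem identifies the dynamics with a *fiber-gradient Hamiltonian* (fGH) flow, provided that it is *regular*:

- **(R1)** $D=\mathrm{diag}(0,C)$ with $C(x)$ positive definite, where either block may be absent;
- **(R2)** $Q$ satisfies the Jacobi identity.

The first condition supplies Riemannian fibers and the second a Poisson structure. LZZ noted that thermostat methods violate (R2). They suggested dropping it by weakening the notion of Poisson structure, and hoped to obtain (R1) by an invertible transformation.

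In this work we prove the equivalence with neither condition, and without weakening the Poisson axioms.

**(a)** Every smooth MCMC dynamics on a manifold is an fGH flow of the KL divergence (Theorem 5). The fibers are sub-Riemannian. The bracket is built directly on distributions, satisfies the Jacobi identity, and needs no auxiliary variable.

**(b)** Every Euclidean dynamics with non-singular $D$ is an exact marginal of a regular dynamics with one more variable. That variable cannot be saved in general in any dimension $M\ge3$ (Theorem 7).

**(c)** Both changes of structure in (a) are needed (Propositions 8–10). In particular, the hoped-for transformation to (R1) does not always exist, however many variables are added.

**Related work.** Ma et al. (2015) parametrize all Euclidean MCMC dynamics. Barp et al. (2021) do so on manifolds, using brackets that need not be Poisson and an additional topological term. The algebraic rewriting of the Fokker–Planck equation with velocity $(D+Q)\nabla\log(p/q)$ is known for all $(D,Q)$ (LZZ; Shen et al., 2021). It does not give a Poisson structure, and neither does the pre-GENERIC splitting of Duong and Ottobre (2021).

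Kraaij et al. (2018) recover the Jacobi identity by adding an artificial energy variable, which becomes the Hamiltonian. Sato (2018) recovers it for three-dimensional systems by an extension and a time change. Patterson et al. (2021) find a Hamiltonian structure for an antisymmetric flow attached to finite Markov chains. Theorem 5 keeps the state space, the time and the Hamiltonian $\mathrm{KL}_p$ of LZZ.

In our chart the bracket is constant, of the type introduced by Gardner (1971). The chart is an explicit global form of the Morse lemma, built from the Poisson deviance residual (McCullagh and Nelder, 1989). The sub-Riemannian part adapts standard ideas (Sussmann, 1973; Otto, 2001; see also Peletier and Seri, 2025). Our obstructions use the modular vector field (Weinstein, 1997). Their three-dimensional antecedents are the obstructions to Clebsch variables from helicity (Moffatt, 1969) and from zeros of the vorticity (Graham and Henyey, 2000).

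## 2. Preliminaries

Let $\mathcal M$ be a connected manifold of dimension $M$ without boundary, and $p$ a smooth positive probability measure on it. All coefficients are smooth, and repeated upper and lower indices are summed. For a vector field $X$, we write $Xf$ for the derivative of $f$ along $X$, and $\operatorname{div}_pX=p^{-1}\partial_i(pX^i)$.

### 2.1 General MCMC Dynamics

An *MCMC dynamics* is a diffusion whose generator satisfies $\mathbb E_p[\mathcal Af]=0$ for all $f\in C_c^\infty$. Let $D\succeq0$ be its second-order coefficient. Subtracting $\operatorname{div}_p(D\,df)$ from $\mathcal Af$ leaves a first-order operator of mean zero, so
$$\mathcal Af=\operatorname{div}_p(D\,df)+bf,\qquad \operatorname{div}_pb=0,\tag{1}$$
for a unique vector field $b$. The law $q_t$ of the process, killed if it explodes, obeys
$$\tfrac{d}{dt}\mathbb E_{q_t}[f]=\mathbb E_{q_t}[\mathcal Af],\qquad f\in C_c^\infty.\tag{2}$$
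Two evolutions are *equivalent* if they have the same equation (2). For a given target, this means the same $(D,b)$.

In the recipe of Ma et al. (2015), $b=\operatorname{curl}_pQ$ for a skew-symmetric $Q$, where
$$(\operatorname{curl}_pQ)^i:=p^{-1}\partial_j(pQ^{ij}).$$
This relation is coordinate-free, since it says that $\mathbb E_p[f\,bg]=\mathbb E_p[Q(df,dg)]$ for $f,g\in C_c^\infty$. On a general manifold no such $Q$ need exist. A nonzero constant drift on a torus with uniform target is an example.

### 2.2 Flows on the Space of Distributions

We do calculus on a weakly dense set of smooth distributions, in the spirit of Lott (2008). Put
$$\mathcal C=\mathbb R+C_c^\infty(\mathcal M),\qquad \mathcal C_0=\{\xi\in\mathcal C:\mathbb E_p\xi=0\},$$
$$\mathcal P_\infty=\{q=hp:\ h\in\mathcal C,\ h>0,\ \mathbb E_ph=1\}.$$
A tangent vector is a variation $\xi\in\mathcal C_0$ of $h$. It has *velocity field* $v$ if $\xi=-\operatorname{div}_p(hv)$.

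A finite-parameter family in $\mathcal C$ is *smooth* if it is jointly smooth and, locally in the parameter, constant in $x$ outside a fixed compact set. A map is smooth if it preserves smooth families. An *observable* is a smooth $F:\mathcal P_\infty\to\mathbb R$ with a smooth first variation $q\mapsto f_q\in\mathcal C$, meaning that
$$\partial_\tau F(q_\tau)=\mathbb E_p[f_{q_\tau}\,\partial_\tau h_\tau]$$
along smooth families. Examples are $F_f(q)=\mathbb E_q[f]$ for $f\in\mathcal C$, and $\mathrm{KL}_p(q)=\mathbb E_p[h\log h]$.

A *Poisson bracket* is a skew-symmetric bilinear operation on observables obeying the Leibniz rule and the Jacobi identity. The Hamiltonian vector field of $G$ is defined by $dF(\mathcal X_G)=\{F,G\}$. LZZ use the bracket *induced* by a Poisson structure $\beta$ on $\mathcal M$, for which $\{F_f,F_g\}=F_{\beta(df,dg)}$.

## 3. General MCMC Dynamics as fGH Flows

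### 3.1 Technical Development

**On the dissipative side.** We let the diffusion tensor choose its own fibers.

**Definition 1 (Fiber-sub-Riemannian structure).** Let $D\succeq0$. Its *fibers* are the classes of points joined by successive forward or backward flows of fields $D\,df$, $f\in C^\infty$. Set $|D\alpha|_D^2=D(\alpha,\alpha)$ for covectors $\alpha$, and $|v|_D=\infty$ for $v\notin\operatorname{im}D$. We call $D$ *integrable* if every point lies on an immersed submanifold whose tangent space equals $\operatorname{im}D$ at each of its points.

The rank of $D$ may vary. Under (R1), $D$ is integrable, and the fibers and their metrics are those of LZZ.

**Lemma 2 (Geometry of the fibers).**

**(a)** *Each fiber is an immersed submanifold whose tangent spaces contain $\operatorname{im}D$. Two points share a fiber if and only if an absolutely continuous curve with $\int|\dot\gamma|_D\,dt<\infty$ joins them.*

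**(b)** *$D$ is integrable if and only if the local flows of all fields $D\,df$ preserve $\operatorname{im}D$. In that case $|\cdot|_D$ is a Riemannian metric on every fiber.*

The corresponding Wasserstein norm at $q=hp$ is
$$\|\xi\|_q^2=\inf\{\mathbb E_q|v|_D^2:\ \xi=-\operatorname{div}_p(hv)\}.$$
It only allows mass to move within fibers.

**Lemma 3 (Fiber-gradient).** *If $F$ has first variation $f$ at $q$, the unique maximizer of $dF(\xi)-\frac12\|\xi\|_q^2$ over $\mathcal C_0$ is*
$$\operatorname{grad}_{\rm fib}F(q):=-\operatorname{div}_p(hD\,df).$$

Proofs are in Appendices A.1 and A.2.

**On the conservative side.** The operator $b$ is skew-symmetric in $L^2(p)$, so transport along $b$ is Hamiltonian for a constant bracket and a quadratic Hamiltonian. We therefore seek a change of variable that makes $\mathrm{KL}_p$ quadratic, commutes with transport, and keeps the mass constraint linear. For $t\ge0$ and $a>0$, define
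$$\Phi(t,a)=\operatorname{sgn}(t-a)\sqrt{2\big(t\log(t/a)-t+a\big)},\qquad \Theta(t,a)=\Phi(t,a)+\Phi(1,a).$$
The free parameter $a$ takes care of the mass constraint.

**Lemma 4 (A global quadratic chart for KL).** *For each $q=hp$ with $\mathrm{KL}_p(q)<\infty$, there is a unique $a=a(q)>0$ with $\mathbb E_p\Theta(h,a)=0$. The map $\Psi(q):=\Theta(h,a(q))$ is injective, and*
$$\mathrm{KL}_p(q)=\tfrac12\,\mathbb E_p[\Psi(q)^2].\tag{3}$$
*It maps $\mathcal P_\infty$ smoothly, with smooth inverse, onto a subset of $\mathcal C_0$ that is open in the supremum norm. For $q\in\mathcal P_\infty$, the functions*
$$m=1/\partial_t\Theta(h,a),\qquad k=-\partial_a\Theta(h,a)$$
*are positive elements of $\mathcal C$.*

The proof is in Appendix A.3. For observables $F,G$ with first variations $f,g$ at $q$, we define
$$\{F,G\}_b(q):=\mathbb E_p\big[T_qf\cdot b(T_qg)\big],\qquad T_qf:=m\Big(f-\frac{\mathbb E_p[mkf]}{\mathbb E_p[mk]}\Big).\tag{4}$$
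Since $T_q1=0$, the free constants in $f$ and $g$ do not matter.

### 3.2 The Unified Framework without Regularity

**Theorem 5 (Equivalence between all MCMC dynamics and fGH flows).** *Let $D\succeq0$ be arbitrary, and let $b$ be any vector field with $\operatorname{div}_pb=0$.*

**(a)** *Formula (4) is a Poisson bracket on the observables. In particular, it satisfies the Jacobi identity.*

**(b)** *The fGH vector field $\mathcal W:=-\operatorname{grad}_{\rm fib}\mathrm{KL}_p-\mathcal X_{\mathrm{KL}_p}$ satisfies*
$$dF_f(\mathcal W(q))=\mathbb E_q[\mathcal Af],\qquad f\in C_c^\infty,\tag{5}$$
*with $\mathcal A$ as in (1). This rule has a unique weakly continuous extension to all probability measures, and its evolution equation is (2). Hence every MCMC dynamics is equivalent to an fGH flow, and each of these fGH flows is equivalent to an MCMC dynamics.*

**(c)** *The bracket is linear in $b$, and $\{F_f,F_g\}_b(p)=\mathbb E_p[f\,bg]$. The correspondence between MCMC dynamics targeting $p$ and pairs $(D,\{\cdot,\cdot\}_b)$ is one-to-one.*

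**(d)** *If $b=\operatorname{curl}_pQ$, the two summands of $\mathcal W$ have velocity fields $D\,d\log(p/q)$ and $Q\,d\log(p/q)$. For a regular dynamics they are therefore the two summands of LZZ.*

The idea is that $\Psi$ turns (4) into a constant bracket. Details are in Appendix A.4.

The Hamiltonian part conserves $\mathrm{KL}_p$, so
$$d\mathrm{KL}_p(\mathcal W)=-\mathbb E_q[D(d\log h,d\log h)].$$
This vanishes exactly when $q/p$ is constant on each fiber. Linearity in (c) also means that adding two dynamics adds their brackets. In contrast, a sum of two Poisson structures on $\mathcal M$ need not be Poisson.

### 3.3 The Three Types of MCMCs and the Original Structures

We now take $\mathcal M=\mathbb R^M$ and ask when Riemannian fibers and an induced bracket suffice. Since MCMC methods often augment the state, we allow auxiliary variables.

**Definition 6 (Lift).** A dynamics $(\tilde p,\tilde D,\tilde Q)$ for $(x,s)\in\mathbb R^M\times\mathbb R^n$, $n\ge0$, is a *lift* of $(p,D,Q)$ if the pair $(x_0,x_t)$ has the same law under both for every $t\ge0$, each being started from its target. The lift is *tame* if the entries of $\tilde Q$ and $\tilde b=\operatorname{curl}_{\tilde p}\tilde Q$ are square-integrable under $\tilde p$ on $K\times\mathbb R^n$ for every compact $K$.

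Tameness excludes representations in which the Hamiltonian velocity feeds mass in from $s=\infty$. We follow the three types of LZZ.

**Type 1: $D$ is non-singular.**

**Theorem 7 (One auxiliary variable is sufficient and necessary).**

**(a)** *Every dynamics with $D\succ0$ has a tame regular lift on $\mathbb R^{M+1}$ with target $p\otimes\mathcal N(0,1)$. From every initial point, its $x$-component has the path law of the original dynamics.*

**(b)** *For every $M\ge3$ and every $p$, there is a compactly supported $Q$ such that $\operatorname{curl}_pQ\ne\operatorname{curl}_p\beta$ for all Poisson structures $\beta$ on $\mathbb R^M$. Whatever $D$ is, this dynamics is not equivalent to a regular one in any coordinates.*

For $M\le2$, condition (R2) is automatic, so the dimension threshold is sharp.

**Type 2: $D=0$.** Without noise, Theorem 7(a) fails for any number of auxiliary variables.

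**Proposition 8 (No tame Poisson lift).** *For every target on $\mathbb R^3$ there is a dynamics with $D=0$ and compactly supported $Q$ that has no tame lift satisfying (R2).*

**Type 3: $D\neq0$ is singular.** The exception named by LZZ is the stochastic gradient Nosé–Hoover thermostat (SGNHT; Ding et al., 2014). For a scalar parameter, a centered thermostat variable $\zeta$ and constants $C,\mu>0$, it reads
$$d\theta=r\,dt,\qquad dr=-\big(U'(\theta)+(C+\zeta)r\big)dt+\sqrt{2C}\,dB_t,\qquad d\zeta=\mu^{-1}(r^2-1)\,dt.\tag{6}$$
Its target is $p\propto\exp(-U-r^2/2-\mu\zeta^2/2)$. No other choice of curl matrix repairs its violation of (R2).

**Proposition 9 (SGNHT is not regular).** *If $U$ is bounded below, no curl matrix representing (6) satisfies the Jacobi identity.*

The obstruction to (R1) needs no tameness assumption.

**Proposition 10 (Riemannian fibers cannot be gained by lifting).** *A dynamics has a lift with integrable $\tilde D$ if and only if $D$ is integrable.*

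For example, let $D=Y_1Y_1^\top+Y_2Y_2^\top$ on $\mathbb R^3$, with $Y_1=\partial_1$ and $Y_2=\partial_2+x^1\partial_3$. It is not integrable, because $[Y_1,Y_2]=\partial_3\notin\operatorname{im}D$. Hence no lift satisfies (R1) in any coordinates.

Proofs are in Appendices A.5–A.9. Theorem 5 covers all these examples.

**Discussions.** The bracket (4) is nonlocal and depends on $p$. For Poisson $Q$ it agrees with the induced bracket at $p$ and gives the same $\mathcal X_{\mathrm{KL}_p}$, but the brackets need not agree elsewhere.

Dependence on the target is unavoidable when $Q$ is not Poisson. Suppose one bracket gave $\mathcal X_{\mathrm{KL}_{p'}}$ the velocity $Q\,d\log(q/p')$ for all $p'\in\mathcal P_\infty$. For $p'\propto pe^{-g}$ we have $\mathrm{KL}_{p'}-\mathrm{KL}_p=F_g+\text{const}$. This forces $\{F_f,F_g\}=F_{Q(df,dg)}$, and hence (R2).

The Poisson structure also extends beyond $\mathcal P_\infty$. Smooth functions of finitely many coordinates $\mathbb E_p[f_i\Psi(q)]$, $f_i\in\mathcal C_0$, are defined on the whole domain of $\mathrm{KL}_p$ and separate its points. They are closed under the bracket, since two coordinates have the constant bracket $\mathbb E_p[f_i\,bf_j]$.

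Like the theorem of LZZ, Theorem 5 identifies an evolution equation and asserts no convergence rate. We do not classify the degenerate dynamics that have tame Poisson lifts.

## 4. Conclusions

Every smooth MCMC dynamics is a fiber-gradient flow plus a Hamiltonian flow of the KL divergence, for a bracket satisfying the Jacobi identity. Regularity is needed only if one insists on Riemannian fibers and a bracket induced from the sample space. Those structures reach all non-degenerate Euclidean dynamics with one extra variable, but they do not reach all degenerate ones.

## Appendix

### A. Proofs

#### A.1 Proof of Lemma 2

We use two published results.

- The orbits of a family of smooth vector fields are immersed submanifolds. Their tangent spaces form the smallest distribution that contains the fields and is invariant under their local flows (Sussmann, 1973, Thm. 4.1).
- The square root of a $C^2$ positive semi-definite matrix function is locally Lipschitz (Stroock and Varadhan, 1979, Thm. 5.2.3, after a cutoff).

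(a) The first claim is the orbit theorem. Flow segments of $D\,df$ have finite length, so points of one fiber are joined as stated.

Conversely, let $\gamma$ have finite length. In a chart around $\gamma(t_0)$ it solves $\dot\gamma=D^{1/2}(\gamma)u$ with $u\in L^1$. The columns of $D^{1/2}$ are locally Lipschitz and tangent to the fibers. The same equation can thus be solved near $t_0$ inside the fiber of $\gamma(t_0)$, and by uniqueness this solution is $\gamma$. So the fiber of $\gamma(t)$ is locally constant in $t$, hence constant.

(b) Let $\varphi_t$ be the flow of $D\,df$. If $D$ is integrable, this field is tangent to the integral submanifold through $x$. Hence
$$d\varphi_t(\operatorname{im}D_x)=\operatorname{im}D_{\varphi_t(x)}\quad\text{for each $x$ and all sufficiently small }|t|.\tag{7}$$
Property (7) makes $(d\varphi_t)^{-1}\operatorname{im}D_{\varphi_t(x)}$ locally constant in $t$, so it is equivalent to invariance of $\operatorname{im}D$.

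Given invariance, the orbit theorem shows that the fibers have tangent spaces $\operatorname{im}D$. Then $D$ is integrable and restricts to a positive definite cometric on each fiber. ∎

#### A.2 Proof of Lemma 3

Let $\xi=-\operatorname{div}_p(hv)$ with $\mathbb E_q|v|_D^2<\infty$. We may take $f\in C_c^\infty$, so that $dF(\xi)=\mathbb E_q[vf]$. Completing the square and optimizing over such $v$ gives
$$dF(\xi)-\tfrac12\|\xi\|_q^2=\tfrac12\mathbb E_q[D(df,df)]-\tfrac12\inf_v\mathbb E_q|v-D\,df|_D^2 .$$
The infimum vanishes for the stated $\xi$. If it vanishes for some $\xi$, a minimizing sequence converges to $D\,df$ in $L^2_{\rm loc}$, because $D$ is locally bounded. Thus $\xi=-\operatorname{div}_p(hD\,df)$. ∎

#### A.3 Proof of Lemma 4

*The function $\Theta$.* By Taylor's formula,
$$\Phi(t,a)=(t-a)\Big(2\int_0^1\frac{1-\tau}{a+\tau(t-a)}\,d\tau\Big)^{1/2},$$
so $\Phi$ is smooth on $(0,\infty)^2$. Differentiating $\Phi^2$ gives
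$$\Phi\,\partial_t\Phi=\log(t/a),\qquad \Phi\,\partial_a\Phi=1-t/a.$$
On the diagonal, $\partial_t\Phi=-\partial_a\Phi=a^{-1/2}$. Hence $\partial_t\Phi>0>\partial_a\Phi$ everywhere, and the same holds for $\Theta$. Both strict monotonicities extend to $t=0$, where $\Phi=-\sqrt{2a}$.

*The parameter $a$.* Since $\mathbb E_ph=1$, for every $a>0$ we have
$$\mathbb E_p[\Phi(h,a)^2]=2\big(\mathrm{KL}_p(q)-\log a-1+a\big)=2\,\mathrm{KL}_p(q)+\Phi(1,a)^2.\tag{8}$$
So $\mathbb E_p\Theta(h,a)$ is finite and strictly decreasing in $a$, and it is continuous by dominated convergence.

As $a\to0$ it tends to $+\infty$, because $\Phi(h,a)\ge-\sqrt{2a}$ and $\Phi(1,a)\to+\infty$. As $a\to\infty$ it tends to $-\infty$, because $\Phi(h,a)\le\Phi(h,1)$ and $\Phi(1,a)\to-\infty$. It therefore has exactly one zero.

*The norm identity.* At this zero, $\mathbb E_p\Phi(h,a)=-\Phi(1,a)$. Expanding the square and using (8),
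$$\mathbb E_p[\Psi(q)^2]=\mathbb E_p[\Phi(h,a)^2]-\Phi(1,a)^2=2\,\mathrm{KL}_p(q).$$

*Injectivity.* Suppose $\Theta(h,a)=\Theta(h',a')$. If $a<a'$, monotonicity gives $h<h'$ almost everywhere, contradicting $\mathbb E_ph=\mathbb E_ph'$. By symmetry $a=a'$, and then $h=h'$.

*Smoothness.* For $q\in\mathcal P_\infty$, the range of $h$ is a compact subset of $(0,\infty)$. So $m$ and $k$ are positive elements of $\mathcal C$. Since $\mathbb E_pk>0$, the implicit function theorem makes $a(q)$, and thus $\Psi$, smooth along smooth families.

The map $(t,a)\mapsto(\Theta(t,a),a)$ is a diffeomorphism of $(0,\infty)^2$ onto an open subset of $\mathbb R^2$. Write its inverse as $(y,a)\mapsto(H(y,a),a)$. Then $\partial_aH=-\partial_a\Theta/\partial_t\Theta>0$.

Let $w=\Psi(q)$, which has compact range. For small $\varepsilon>0$,
$$\mathbb E_pH(w,a-\varepsilon)<1<\mathbb E_pH(w,a+\varepsilon).$$
These inequalities persist for all $w'\in\mathcal C_0$ uniformly close to $w$. Hence $\mathbb E_pH(w',a')=1$ has a unique solution $a'$ near $a$, and $q'=H(w',a')p\in\mathcal P_\infty$ satisfies $\Psi(q')=w'$. The image is therefore open, and the implicit function theorem shows that $\Psi^{-1}$ is smooth. ∎

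#### A.4 Proof of Theorem 5

Write $\langle f,g\rangle=\mathbb E_p[fg]$. Since $\operatorname{div}_pb=0$, we have $\mathbb E_p[bf]=0$ for all $f\in\mathcal C$. Thus $b$ maps $\mathcal C$ into $\mathcal C_0$, and applying this to $fg$ gives $\langle f,bg\rangle=-\langle bf,g\rangle$.

*The bracket in the chart.* Let $w=\Psi(q)$. Differentiating $w=\Theta(h,a)$ along a smooth family gives
$$\dot w=\dot h/m-k\dot a.\tag{9}$$
The constraints $\mathbb E_p\dot w=0$ and $\mathbb E_p\dot h=0$ give, respectively,
$$\dot a=\frac{\mathbb E_p[\dot h/m]}{\mathbb E_p[k]}\qquad\text{and}\qquad \dot a=-\frac{\mathbb E_p[m\dot w]}{\mathbb E_p[mk]}.\tag{10}$$
By (9) and the second formula, $\langle f,\dot h\rangle=\langle T_qf,\dot w\rangle$. So an observable $F$ has the smooth chart gradient
$$u_F=T_qf-\mathbb E_p[T_qf]\in\mathcal C_0.$$
Conversely, by the first formula, a smooth function with smooth chart gradient $u$ is an observable, with first variation $(u-\mathbb E_p[ku]/\mathbb E_p[k])/m$. Constants do not contribute to (4), so
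$$\{F,G\}_b=\langle u_F,bu_G\rangle .\tag{11}$$

*(a)* Bilinearity, skew-symmetry and the Leibniz rule follow from (11). For $\xi\in\mathcal C_0$ put
$$F''\xi=\partial_\varepsilon u_F(w+\varepsilon\xi)\big|_{\varepsilon=0}\in\mathcal C_0.$$
This is defined because the image of the chart is open, and it is smooth in $(w,\xi)$. Equality of mixed partial derivatives gives $\langle F''\xi,\eta\rangle=\langle F''\eta,\xi\rangle$.

Put $X_F=bu_F$. The derivative of (11) in the direction $\xi$ is
$$\langle F''\xi,X_G\rangle-\langle X_F,G''\xi\rangle=\langle F''X_G-G''X_F,\ \xi\rangle .$$
Hence $\{F,G\}_b$ is an observable with chart gradient $F''X_G-G''X_F$. For a third observable $K$,
$$\{\{F,G\}_b,K\}_b=\langle F''X_G,X_K\rangle-\langle G''X_F,X_K\rangle.$$
In the cyclic sum over $(F,G,K)$, the six terms cancel in pairs by the symmetry of $F''$, $G''$ and $K''$. This is the Jacobi identity.

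*(b)* By (3), $u_{\mathrm{KL}_p}=w$. So the Hamiltonian vector field of $\mathrm{KL}_p$ is $\dot w=bw$ in the chart. Since $a$ does not depend on $x$, the chain rule gives $m\,bw=bh$. The second formula in (10) then gives
$$\dot a=-\mathbb E_p[bh]/\mathbb E_p[mk]=0,$$
and (9) yields $\mathcal X_{\mathrm{KL}_p}(q)=bh$.

The first variation of $\mathrm{KL}_p$ is $\log h$, so Lemma 3 gives
$$\mathcal W(q)=\operatorname{div}_p(D\,dh)-bh.$$
Integration by parts proves (5). Its right side is weakly continuous in $q$, since $\mathcal Af\in C_c^\infty$. The extension is unique because $\mathcal P_\infty$ is weakly dense: it contains $(1-\varepsilon)q'+\varepsilon p$ for every smooth compactly supported distribution $q'$ and every $\varepsilon\in(0,1)$.

*(c)* The operator $T_q$ does not involve $b$, which gives linearity. At $q=p$ we have $a=1$, $m=1$ and $k=2$, so $T_pf=f-\mathbb E_pf$. This gives the stated value. These values determine $bg$ for every $g\in C_c^\infty$, and hence determine $b$.

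*(d)* The claim for $D$ is Lemma 3. The velocity $Q\,d\log(p/q)=-Q\,dh/h$ produces the variation
$$p^{-1}\partial_i(pQ^{ij}\partial_jh)=-bh=-\mathcal X_{\mathrm{KL}_p}(q).\qquad∎$$

#### A.5 Two Facts Used for Section 3.3

**Fact 1** (Weinstein, 1997). *If $\beta$ is Poisson and $b=\operatorname{curl}_p\beta$, then the Lie derivative $\mathcal L_b\beta$ vanishes. Equivalently, $b\{f,g\}=\{bf,g\}+\{f,bg\}$ for $\{f,g\}=\beta(df,dg)$.*

Indeed, the fields $X_f=\{\cdot,f\}$ satisfy $\operatorname{div}_pX_f=-bf$ and $[X_f,X_g]=-X_{\{f,g\}}$. Taking the divergence of the second identity gives the claim.

**Fact 2.** *In every lift, the $xx$-block of $\tilde D(x,s)$ equals $D(x)$.*

Given the starting point, $(x_t-x_0)/\sqrt t$ converges in law as $t\to0$. By localization and continuity of the coefficients, the limit is $\mathcal N(0,2\tilde D_{xx})$ for the lift and $\mathcal N(0,2D)$ for the original dynamics.

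Fix $\alpha\in\mathbb R^M$ and test the two-time laws against $\psi(x_0)\cos\big(\lambda\,\alpha\cdot(x_t-x_0)/\sqrt t\big)$ with $\psi$ bounded. Dominated convergence gives
$$\mathbb E_{\tilde p}\big[e^{-\lambda^2\alpha^\top\tilde D_{xx}\alpha}\,\big|\,x\big]=e^{-\lambda^2\alpha^\top D(x)\alpha}.$$
The cases $\lambda^2=1$ and $\lambda^2=2$ show that $e^{-\alpha^\top\tilde D_{xx}\alpha}$ has conditional mean $e^{-\alpha^\top D\alpha}$ and conditional variance zero. So the two agree almost everywhere, and by continuity everywhere.

#### A.6 Proof of Theorem 7

*(a)* Let $\rho$ be the standard Gaussian density and $\tilde p=p\otimes\rho$. For each unordered pair $i\ne j$ choose $\chi_{ij}=\chi_{ji}\in C_c^\infty(\mathbb R)$ with $\int\chi_{ij}\rho=1$, such that distinct pairs have disjoint supports. Without summation, set
$$\tilde Q^{ij}(x,s)=\chi_{ij}(s)\,Q^{ij}(x),$$
and let all other entries vanish.

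For fixed $s$, this bivector has the form $f(x)\,\partial_i\wedge\partial_j$ for a single pair, and such a bivector is Poisson. No $s$-derivative enters the Jacobi identity, because the $s$-row is zero. So $\tilde Q$ satisfies (R2).

The field $\tilde b$ has no $s$-component, vanishes for large $|s|$, and satisfies $\int\tilde b\,\rho\,ds=b$. Define
$$c(x,s)=\frac1{\rho(s)}\int_{-\infty}^s\big(b(x)-\tilde b(x,s')\big)\rho(s')\,ds',\qquad \tilde D=\begin{pmatrix}D&c\\c^\top&1+c^\top D^{-1}c\end{pmatrix}.$$
The Schur complement of $D$ is $1$, so $\tilde D\succ0$ and (R1) holds. The drift of $x^i$ is
$$p^{-1}\partial_j(pD^{ij})+\rho^{-1}\partial_s(\rho c^i)+\tilde b^i=p^{-1}\partial_j(pD^{ij})+b^i .$$
Thus the new generator acts as $\mathcal A$ on functions of $x$.

It remains to exclude an explosion of $s$. For large $|s|$, $\rho c$ is $\pm b$ times a Gaussian tail integral. Hence $c$ and its $x$-derivatives are $O(1/(1+|s|))$, and $\partial_sc=b-\tilde b+sc$ is bounded, all locally uniformly in $x$. While $x$ stays in a compact set, $s$ therefore has a bounded diffusion coefficient, and its drift
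$$\operatorname{div}_pc+\partial_s\tilde D^{ss}-s\tilde D^{ss}$$
grows at most linearly. So $s$ cannot explode before $x$ does.

Consequently $x$ solves the martingale problem for $\mathcal A$ up to its own explosion time. This problem is well posed, since the drift and $D^{1/2}$ are locally Lipschitz. Finally, $\tilde Q$ and $\tilde b$ are bounded on each $K\times\mathbb R$, so the lift is tame.

*(b)* In this part all sums are written out. Take the coordinates $y_1=\int_0^{x_1}p(t,x_2,\dots,x_M)\,dt$ and $y_i=x_i$ for $i\ge2$. In them, $p$ is the Lebesgue measure near $0$. Put $u=y_1\cdots y_M$. For a skew-symmetric matrix $c(u)$, direct differentiation gives
$$\beta^{ij}=y_iy_j\,c^{ij}(u)\quad\Longrightarrow\quad(\operatorname{curl}_p\beta)^i=y_i\,(uv_i)',\qquad v_i:=\sum_jc^{ij},\tag{12}$$
where the prime denotes $d/du$.

Choose rationally independent $\lambda_1,\dots,\lambda_{M-1}$ and put $\lambda_M=-\sum_{i<M}\lambda_i$. The only integer vectors orthogonal to $\lambda$ are then the multiples of $\mathbf 1=(1,\dots,1)$. As $M\ge3$, there is a vector $\nu\perp\mathbf 1$ not parallel to $\lambda$.

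Define $Q$ near $0$ by (12), with $c^{ij}=(v_i-v_j)/M$ and $v=\lambda+u\nu/2$, and cut it off away from $0$. Near $0$,
$$b=b_0+b_1,\qquad b_0=\sum_i\lambda_iy_i\partial_i,\qquad b_1=u\sum_i\nu_iy_i\partial_i .$$

Suppose that $\beta$ is Poisson and $\operatorname{curl}_p\beta=b$. We work with its formal Taylor series at $0$. The monomial $y^n\partial_i\wedge\partial_j$ is an eigenvector of $\mathcal L_{b_0}$ with weight $\lambda\cdot(n-e_i-e_j)$. Since $[b_0,b_1]=0$, the operator $\mathcal L_{b_1}$ preserves weights. It also raises the degree by $M$.

If $\beta$ had terms of some nonzero weight, those of lowest degree would survive in $\mathcal L_b\beta$, contradicting Fact 1. So every monomial has $n-e_i-e_j=l\mathbf 1$ for an integer $l$. An index outside $\{i,j\}$ shows that $l\ge0$.

Hence $\beta$ has the form (12) for some formal series $c$. Its row sums satisfy $(uv)'=\lambda+u\nu$, so again $v=\lambda+u\nu/2$. Next,
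$$\sum_l\beta^{il}\partial_l\beta^{jk}=y_iy_jy_k\big[(c^{ij}+c^{ik})c^{jk}+u\,v_i\,(c^{jk})'\big].$$
The terms $(c^{ij}+c^{ik})c^{jk}$ cancel in the cyclic sum over $(i,j,k)$. The Jacobi identity thus reads
$$v_i(c^{jk})'+v_j(c^{ki})'+v_k(c^{ij})'=0 .$$
Summing over $k$ and using $\sum_kv_k=0$ gives $v_iv_j'=v_jv_i'$. At $u=0$ this says that $\nu$ is parallel to $\lambda$, a contradiction. ∎

#### A.7 Proof of Proposition 8

On $\mathbb R^3$, write $pQ^{ij}=\varepsilon^{ijk}A_k$, so that $pb=\nabla\times A$. Take $A=\eta\cdot(\sin x^3,\cos x^3,0)$ with $0\ne\eta\in C_c^\infty$. Then
$$\int A\cdot(\nabla\times A)\,dx=\int\eta^2\,dx>0.\tag{13}$$

Suppose a tame lift has Poisson $\tilde Q$. By Fact 2 and positive semi-definiteness, the $x$-rows of $\tilde D$ vanish. Thus $(x_t^i-x_0^i)/t\to\tilde b^i(x_0,s_0)$ almost surely. In the original dynamics the limit is $b^i(x_0)$. Equality of the two-time laws forces $\tilde b^i(x,s)=b^i(x)$ for $i\le3$.

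From now on indices range over $1,2,3$. Fact 1 applied to $x^i$ and $x^j$ gives
$$\tilde b(\tilde Q^{ij})=(\partial_kb^i)\,\tilde Q^{kj}+(\partial_kb^j)\,\tilde Q^{ik}.\tag{14}$$
Put $B^{ij}(x)=\int\tilde Q^{ij}\tilde p\,ds$, which is locally integrable by tameness.

Integrate the definition of $\tilde b^i$, and also (14), against $\psi(x)\chi(s/R)\,\tilde p$. Here $\psi,\chi\in C_c^\infty$ and $\chi=1$ near $0$. After integration by parts, the terms containing derivatives of $\chi$ are $O(1/R)$, by tameness and the Cauchy–Schwarz inequality. Letting $R\to\infty$ gives, as distributions,
$$\partial_jB^{ij}=pb^i,\qquad \partial_k(b^kB^{ij})=(\partial_kb^i)B^{kj}+(\partial_kb^j)B^{ik}.$$
Together these imply
$$\partial_k\big(b^kB^{ij}+b^iB^{jk}+b^jB^{ki}\big)=0.$$

Write $B^{ij}=\varepsilon^{ijk}\bar A_k$, so that $\nabla\times\bar A=pb=\nabla\times A$. The last display says that $b\cdot\bar A$ has zero gradient. Since $b$ has compact support, $b\cdot\bar A=0$. Therefore
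$$0=\int(\nabla\times A)\cdot\bar A\,dx=\int A\cdot(\nabla\times\bar A)\,dx=\int A\cdot(\nabla\times A)\,dx,$$
which contradicts (13). ∎

#### A.8 Proof of Proposition 9

In the coordinates $(\theta,r,\zeta)$,
$$b=\big(r,\ -U'-\zeta r,\ (r^2-1)/\mu\big).$$
The field $A=p\cdot(r/\mu,0,-1)$ satisfies $\nabla\times A=pb$ and $A\cdot b=p/\mu$.

Any curl matrix representing (6) has the form $\varepsilon^{ijk}A'_k/p$ with $\nabla\times A'=pb$. Hence $A'=A+\nabla f$ for a smooth $f$ on $\mathbb R^3$. In three dimensions the Jacobi identity for this matrix is $A'\cdot(\nabla\times A')=0$. It would give
$$bf=-p/\mu<0\quad\text{everywhere}.$$

The flow $\varphi_t$ of $b$ is complete. Indeed, $E=U-\inf U+r^2/2+\mu\zeta^2/2$ satisfies $bE=-\zeta$, so $|bE|\le\sqrt{2E/\mu}$. Thus $r$ and $\zeta$, and then $\theta$, stay bounded on finite time intervals.

The flow preserves $p$, so $\arctan(f\circ\varphi_1)$ and $\arctan f$ have the same mean under $p$. But the first is strictly smaller at every point, a contradiction. ∎

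#### A.9 Proof of Proposition 10

If $D$ is integrable, take the dynamics as its own lift.

Conversely, let $\tilde D$ be integrable and let $\varpi(x,s)=x$. Fact 2 says that $d\varpi\,\tilde D\,d\varpi^\top=D\circ\varpi$. Since $\operatorname{im}(SS^\top)=\operatorname{im}S$ for $S=d\varpi\,\tilde D^{1/2}$, we obtain
$$d\varpi(\operatorname{im}\tilde D_z)=\operatorname{im}D_{\varpi(z)}\quad\text{for every }z.$$
Fact 2 also shows that $d\varpi$ maps the field $\tilde D\,d(f\circ\varpi)$ to $D\,df$. Their flows thus satisfy $\varpi\circ\tilde\varphi_t=\varphi_t\circ\varpi$.

Fix $x$ and a point $z$ above it. By (7) for $\tilde D$, for small $|t|$,
$$d\varphi_t(\operatorname{im}D_x)=d\varpi\,d\tilde\varphi_t(\operatorname{im}\tilde D_z)=d\varpi(\operatorname{im}\tilde D_{\tilde\varphi_t(z)})=\operatorname{im}D_{\varphi_t(x)}.$$
This is (7) for $D$, so $D$ is integrable by Appendix A.1. ∎
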